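# Sharp Evaluation Counts for Parallel Simultaneous Perturbation Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stochastic simulation is expensive, its gradient is often estimated from one batch of runs executed in parallel. We determine how large this batch must be. Alaeddini and Klein stated a sufficient size under a linear approximation of the objective. We remove the approximation and show that a randomly rotated design has the smallest possible worst-case error, up to a factor $1+O(1/p)$ in dimension $p$. This holds uniformly over all Gaussian noise levels, all batches of at least $p+1$ runs, and a wide family of moduli of continuity of the gradient. For an $L$-Lipschitz gradient and noise variance $\sigma^2$, the number of runs that is necessary and sufficient for expected error $\epsilon$ is $(1+O(1/p))\max\{p,\,4\sigma^2L^2p^2/\epsilon^4\}$. We also find the optimal order for schemes that use the customary $\pm1$ perturbations. For a $\gamma$-Hölder gradient their dimension factor is $p^{3/2+1/(2\gamma)}$ in place of $p^2$, so they are polynomially suboptimal for every $\gamma<1$.

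## 1 Introduction

Many models in science and engineering can be examined only by running a noisy simulation. To tune the parameters of such a model by a descent method, one has to recover gradients from function values. If each run takes hours and many processors are available, it is natural to launch all the runs for one gradient at once. The user must then decide how many runs to launch and where to place them.

The classical choices are coordinate differences [16] and simultaneous perturbation along random sign vectors [25]. Within the latter method, the symmetric $\pm1$ distribution is known to be asymptotically optimal [23]. Orthogonal designs, including the randomly oriented simplex, go back to Box [7], and Hadamard-type designs were applied to gradients in [6, 8]. More recent work compares the standard estimators [5], bounds the variance of spherical sampling by a Poincaré inequality [1], and studies random orthonormal frames [13, 17, 20] and fixed spherical designs [12].

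Less is known about optimality. For noisy strongly convex optimization, the minimax rates are known up to constant factors [1, 20, 24, 26]. For gradient estimation itself, Lam, Li and Zhang [18] found the exact risk of the best linear estimator in one dimension, under a third-order remainder bound. Their upper and lower bounds in higher dimension, like those of [2], differ by powers of the dimension. A lower bound up to a constant factor for Lipschitz Hessians appears in [15]. To our knowledge, the optimal leading constant in high dimension has not been determined for gradient estimation over a class of nonlinear objectives.

Our starting point is the main theorem of Alaeddini and Klein [3]. It states that their Parallel Simultaneous Perturbation (PSP) estimate, computed from $M+1$ evaluations with perturbation size $c$, has expected error at most $\epsilon$ when

$$M\ge\max\Big\{p,\ \frac{\sigma^2p}{c^2\epsilon^2}\Big\}.\tag{1}$$

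The argument treats the objective as affine, so it does not say how large $c$ may be. It also does not address necessity. In fact (1) fails for the PSP design even when the objective is affine (Section 4.1).

In this paper we improve that theorem in three steps.

- We give a design for which (1) is valid on affine functions, and extend the bound to every continuously differentiable objective with one explicit extra term (Theorem 3.4).
- We prove that no parallel scheme, however randomized or nonlinear, improves the resulting worst-case error by more than a factor $1+O(1/p)$ (Theorem 3.9). This is our main result. For Lipschitz gradients the order $p^2/\epsilon^4$ is to be expected from [1, 24]. What is new is the sharp constant, its validity down to $M=p$, and the generality of the smoothness class.
- We determine the order of the best count achievable with sign perturbations (Theorem 3.13).

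Section 2 fixes the model. Section 3 presents the estimator and the three theorems. Section 4 works out two examples, and Section 5 gives conclusions.

## 2 Preliminaries

Let $f:\mathbb R^p\to\mathbb R$ be continuously differentiable. We want to estimate $g=\nabla f(\theta)$, and by translation we take $\theta=0$. An evaluation at $x_i$ returns $y_i=f(x_i)+\sigma z_i$, where $\sigma>0$ and the $z_i$ are independent standard normal variables. Vector norms are Euclidean.

A *parallel scheme with budget $M$* chooses $N=M+1$ points before seeing any value. It may use a random seed and may repeat points. It returns an arbitrary measurable function $\hat g$ of the seed and the values. A *sign scheme* is a parallel scheme whose points all have the form $c_i\Delta_i$, with $c_i\ge0$ and $\Delta_i\in\{\pm1\}^p$. PSP, averaged simultaneous perturbation and Hadamard designs are sign schemes.

A *modulus* is a continuous, concave, unbounded function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is increasing and subadditive, and $\omega(r)/r$ is nonincreasing. We call $\omega$ *regular* if $r\omega(r)$ is convex. The Hölder moduli $Lr^\gamma$, with $L>0$ and $0<\gamma\le1$, are regular. Define

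$$\mathcal F_\omega=\{f\in C^1(\mathbb R^p):\ \|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)\text{ for all }x,x'\},$$

$$\mathcal E_\omega(M)=\inf_{\text{parallel schemes}}\ \sup_{f\in\mathcal F_\omega}\mathbb E\|\hat g-g\|.$$

No bound on $\|g\|$ is assumed. Let $M^*(\epsilon)$ be the least budget for which some parallel scheme has $\mathbb E\|\hat g-g\|\le\epsilon$ on all of $\mathcal F_\omega$. Let $M^*_\pm(\epsilon)$ be the same quantity for sign schemes.

Our lower bounds draw $f$ at random and bound the average error. After conditioning on the seed, the scheme may be taken to be deterministic. We use the data processing inequality and two standard facts about mutual information [9, 11]. First, suppose $Y=\mathbf f+\sigma z\in\mathbb R^N$, where $\mathbf f$ is a function of a random variable $v$ and $z$ is an independent standard normal vector. Then for any orthonormal basis $w_1,\dots,w_N$,

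$$I(v;Y)\le\frac12\sum_{j=1}^N\log\Big(1+\frac{\mathbb E\langle w_j,\mathbf f\rangle^2}{\sigma^2}\Big)\le\frac{\mathbb E\|\mathbf f\|^2}{2\sigma^2}.\tag{2}$$

Second, if $\Psi(v,w)$ is integrable, the Donsker–Varadhan inequality gives

$$\mathbb E\,\Psi(v,w)\le I(v;w)+\log\sup_{w_0}\mathbb E\exp\Psi(v,w_0).\tag{3}$$

Below, $C$ is a positive absolute constant and $C_\gamma$ is a positive constant depending only on $\gamma$. Their values may change from line to line.

## 3 Rotated Simultaneous Perturbation: RSP

We keep the perturbation length $c\sqrt p$ and the least squares fit of PSP. We change the directions so that they are perfectly balanced, and then rotate them together at random. Balance minimizes the effect of the noise, and the rotation controls the effect of nonlinearity.

### 3.1 Gradient Estimation

Call $\Delta_1,\dots,\Delta_n\in\mathbb R^p$ *balanced* if

$$\|\Delta_i\|^2=p,\qquad\sum_{i=1}^n\Delta_i=0,\qquad\sum_{i=1}^n\Delta_i\Delta_i^T=nI.$$

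If $y_i$ is observed at $c\Delta_i$, the slope of the least squares affine fit is

$$\hat g=\frac1{cn}\sum_{i=1}^ny_i\Delta_i.\tag{4}$$

Algorithm 1 uses the familiar trigonometric construction of balanced sets, which are rescaled spherical 2-designs (see [21]).

> **Algorithm 1: RSP gradient estimation.**
>
> Inputs: perturbation size $c>0$ and budget $M\ge p$.
>
> 1. Set $n=M$ if $p$ and $M+1$ are both odd. Otherwise set $n=M+1$.
> 2. For $i=1,\dots,n$, let $u_i\in\mathbb R^p$ have the coordinates $\sqrt2\cos(2\pi ki/n)$ and $\sqrt2\sin(2\pi ki/n)$ for $1\le k\le\lfloor p/2\rfloor$. If $p$ is odd, append the coordinate $(-1)^i$.
> 3. Draw a uniformly random orthogonal matrix $U$ and set $\Delta_i=Uu_i$.
> 4. Evaluate at all the points $\theta+c\Delta_i$ in parallel and return (4).

**Lemma 3.1.** *The vectors $\Delta_i$ of Algorithm 1 are balanced, and each is uniform on the sphere of radius $\sqrt p$.*

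*Proof.* Step 1 ensures that $n>p$, and that $n$ is even whenever $p$ is odd. Every frequency $k$ is therefore below $n/2$. As functions of $i$, the coordinates of $u_i$ are distinct nonconstant members of the real Fourier basis on $\mathbb Z/n\mathbb Z$. They are orthogonal, have sum zero, and have squared norm $n$. Also $\|u_i\|^2=p$. Multiplication by $U$ preserves balance and makes each vector uniform. ∎

Write $R(x)=f(x)-f(0)-\langle g,x\rangle$ for the nonlinear part of $f$.

**Lemma 3.2.** *Let $\Delta_1,\dots,\Delta_n$ be random balanced vectors, independent of the noise, each with the same law as $\Delta$. Then (4) satisfies*

$$\mathbb E\|\hat g-g\|^2\le\frac{\sigma^2p}{c^2n}+\frac{\operatorname{Var}R(c\Delta)}{c^2}.$$

*Proof.* Put $\bar R=\mathbb ER(c\Delta)$. By balance,

$$\hat g-g=\frac{\sigma}{cn}\sum_iz_i\Delta_i+\frac1{cn}\sum_i\big(R(c\Delta_i)-\bar R\big)\Delta_i.$$

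Given the design, the first term is centered and has mean square $\sigma^2p/(c^2n)$. The matrix with columns $\Delta_i$ has operator norm $\sqrt n$. Hence the squared norm of the second term is at most $(c^2n)^{-1}\sum_i(R(c\Delta_i)-\bar R)^2$. Take expectations. ∎

The next lemma is the classical Steklov inequality for the ball. It plays the role that the spherical Poincaré inequality plays in [1, 20].

**Lemma 3.3.** *Let $\Delta$ be uniform on the sphere of radius $\sqrt p$, and let $V$ be uniform in the ball of radius $c\sqrt p$. For every $R\in C^1(\mathbb R^p)$,*

$$\operatorname{Var}R(c\Delta)\le c^2\,\mathbb E\|\nabla R(V)\|^2.$$

*Proof.* Let $B$ be the unit ball, so that $|B|=|\partial B|/p$. After rescaling, the claim is $\int_{\partial B}(R-\bar R)^2\le\int_B\|\nabla R\|^2$, where $\bar R$ is the mean on $\partial B$. By approximation in $C^1$ we may assume that $R$ is a polynomial. On $\partial B$ it equals $H=\sum_kH_k$, with $H_k$ harmonic and homogeneous of degree $k$. Dirichlet's principle, Green's identity and orthogonality give

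$$\int_B\|\nabla R\|^2\ge\int_B\|\nabla H\|^2=\sum_kk\int_{\partial B}H_k^2\ge\int_{\partial B}(R-\bar R)^2.\qquad∎$$

**Theorem 3.4.** *For every $p\ge1$, $M\ge p$, $c>0$ and $f\in C^1(\mathbb R^p)$, Algorithm 1 uses at most $M+1$ evaluations and satisfies*

$$\mathbb E\|\hat g-g\|^2\le\frac{\sigma^2p}{c^2M}+\mathbb E\|\nabla f(V)-\nabla f(0)\|^2,\tag{5}$$

*where $V$ is uniform in the ball of radius $c\sqrt p$. In particular, if $f\in\mathcal F_\omega$ and $\omega(c\sqrt p)<\epsilon$, then $\mathbb E\|\hat g-g\|\le\epsilon$ whenever*

$$M\ge\max\Big\{p,\ \frac{\sigma^2p}{c^2\big(\epsilon^2-\omega(c\sqrt p)^2\big)}\Big\}.$$

*For affine $f$, condition (1) suffices.*

*Proof.* Lemmas 3.1–3.3 give (5), because $M\le n\le M+1$ and $\nabla R=\nabla f-\nabla f(0)$. The last term of (5) is at most $\omega(c\sqrt p)^2$ on $\mathcal F_\omega$, and it is zero for affine $f$. Finally, $(\mathbb E\|\hat g-g\|)^2\le\mathbb E\|\hat g-g\|^2$. ∎

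### 3.2 Optimality

With the best perturbation size, Theorem 3.4 bounds the error on $\mathcal F_\omega$ by

$$\rho_\omega(M)=\min_{c>0}\Big(\frac{\sigma^2p}{c^2M}+\omega(c\sqrt p)^2\Big)^{1/2}.$$

To match this bound we follow the idea of a hardest subproblem [10], together with Pinsker's observation that linear estimators become minimax in high dimension [22]. The difficulty is to hide a gradient near the origin without losing any constant in the modulus. We do this with d'Alembert's formula for the wave equation. A related truncated profile is used in [18] for a pointwise remainder class.

**Lemma 3.5.** *Let $p\ge2$, let $\omega$ be a modulus, let $b>0$, and put $\phi(\tau)=(b-\omega(|\tau|))_+$. For a unit vector $v$ define*

$$f_v(x)=\frac12\int_{r-s}^{r+s}\phi(\tau)\,d\tau,\qquad s=\langle v,x\rangle,\quad r=\|x-sv\|.$$

*Then $f_v\in\mathcal F_\omega$ and $\nabla f_v(0)=bv$.*

*Proof.* Let $\Phi(s,r)$ denote the same expression for all $(s,r)\in\mathbb R^2$. It is $C^1$ and even in $r$, with

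$$\Phi_s=\tfrac12\big(\phi(r+s)+\phi(r-s)\big),\qquad\Phi_r=\tfrac12\big(\phi(r+s)-\phi(r-s)\big).$$

Write $x=sv+rw$, with $w$ a unit vector orthogonal to $v$. Since $\Phi_r(s,0)=0$, the function $f_v$ is $C^1$ and $\nabla f_v(x)=\Phi_sv+\Phi_rw$. This gives $\nabla f_v(0)=bv$.

The function $\Omega(t)=\omega(\sqrt t)^2$ is concave, a condition familiar from the extension of uniformly continuous maps [14]. Indeed, its right derivative is the product of the nonnegative nonincreasing functions $\omega(\sqrt t)/\sqrt t$ and $\omega'_+(\sqrt t)$.

By subadditivity, $|\phi(\tau)-\phi(\tau')|\le\omega(|\tau-\tau'|)$. So for points $P,P'\in\mathbb R^2$ with $P-P'=(\delta_s,\delta_r)$,

$$\|\nabla\Phi(P)-\nabla\Phi(P')\|^2\le\tfrac12\Omega\big((\delta_r+\delta_s)^2\big)+\tfrac12\Omega\big((\delta_r-\delta_s)^2\big)\le\Omega(\|P-P'\|^2).\tag{6}$$

Now take a second point $x'=s'v+r'w'$. Put $P=(s,r)$, $P_\pm=(s',\pm r')$ and $\lambda=(1+\langle w,w'\rangle)/2\in[0,1]$. Since $\Phi_s$ is even in $r$ and $\Phi_r$ is odd in $r$, expanding the squares gives

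$$\|x-x'\|^2=\lambda\|P-P_+\|^2+(1-\lambda)\|P-P_-\|^2,$$

$$\|\nabla f_v(x)-\nabla f_v(x')\|^2=\lambda\|\nabla\Phi(P)-\nabla\Phi(P_+)\|^2+(1-\lambda)\|\nabla\Phi(P)-\nabla\Phi(P_-)\|^2.$$

By (6) and concavity, the second quantity is at most $\Omega(\|x-x'\|^2)$. ∎

The next lemma selects the height of the profile.

**Lemma 3.6.** *Let $\omega$ be regular, and put $S=\sigma p/\sqrt N$ and $\rho=\rho_\omega(N)$. There is $\mu\in(0,1]$ such that $a=\rho\sqrt{1+\mu^2}$ and $m=\mu S$ satisfy*

$$r\,(a-\omega(r))\le m\qquad\text{for all }r\ge0.$$

*Proof.* We have $\rho^2=\min_{r>0}\{S^2/r^2+\omega(r)^2\}$. Let $h$ be a minimizer and set $\mu=S/(h\omega(h))$. Then

$$\rho^2=(1+\mu^2)\,\omega(h)^2,\qquad a=(1+\mu^2)\,\omega(h),\qquad m=ah-h\omega(h).$$

Let $\psi(r)=r\omega(r)$. The function $\psi(r)^2-\rho^2r^2$ is at least $-S^2$, with equality at $h$. Taking one-sided derivatives at $h$ gives

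$$\psi'_-(h)\le\frac{\rho^2h}{\psi(h)}=a\le\psi'_+(h).$$

Since $\psi$ is convex, $\psi(r)\ge\psi(h)+a(r-h)=ar-m$, which is the required inequality. Since $\omega$ is concave, $a\le\omega(h)+h\omega'_+(h)\le2\omega(h)$. Hence $\mu\le1$. ∎

For the rest of this subsection, $p\ge3$, the vector $v$ is uniform on the unit sphere, and $f_v$ is the function of Lemma 3.5 with $b=(1-1/p)a$. Lemma 3.6 gives $\phi(\tau)\le(m/|\tau|-a/p)_+$. Thus $\phi$ vanishes for $|\tau|\ge pm/a$, and

$$\phi(\tau)\le\min\{a,\ m/|\tau|\},\qquad\int_0^\infty\phi\le m(1+\log p).\tag{7}$$

At any fixed point, $f_v$ is small and almost linear in $v$.

**Lemma 3.7.** *For every $x\in\mathbb R^p$,*

$$\mathbb Ef_v(x)^2\le\frac{m^2}p\Big(1+\frac Cp\Big),\qquad\mathbb E\big(f_v(x)-\phi(\|x\|)\langle v,x\rangle\big)^2\le\frac{Cm^2}{p^2}.$$

*Proof.* The case $x=0$ is trivial. Let $\ell=\|x\|>0$ and $t=s/\ell$, so that $r=\ell\sqrt{1-t^2}$. The moments of a coordinate on the sphere satisfy $\mathbb Et^2=1/p$, $\mathbb Et^4\le3/p^2$ and $\mathbb Et^6\le15/p^3$.

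Suppose first that $|t|\le1/4$. Every $\tau\in[r-|s|,r+|s|]$ satisfies $|\tau-\ell|\le\ell|t|+\ell t^2\le2\ell|t|\le\ell/2$. On $[0,\infty)$ the function $\phi$ is nonnegative, nonincreasing and convex. Its Lipschitz constant on $[\ell/2,\infty)$ is therefore at most $\phi(\ell/4)/(\ell/4)\le16m/\ell^2$. Since $f_v(x)$ is $s$ times the average of $\phi$ over $[r-|s|,r+|s|]$,

$$|f_v(x)-s\phi(\ell)|\le32\,mt^2.$$

Also, by (7) and the inequality $\operatorname{artanh}u\le u/(1-u^2)$ for $0\le u<1$,

$$|f_v(x)|\le m\operatorname{artanh}\frac{|s|}r\le\frac{m|t|}{1-2t^2}\le m\big(|t|+3|t|^3\big).$$

The event $|t|>1/4$ has probability at most $15\cdot4^6/p^3$. On this event, (7) gives $|f_v(x)|\le m(1+\log p)$ and $|s\phi(\ell)|\le m$. It therefore contributes at most $Cm^2(2+\log p)^2/p^3\le Cm^2/p^2$ to either expectation. Squaring the two displayed bounds and using the moments of $t$ completes the proof. ∎

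We convert information into error with the Newtonian potential. This avoids a logarithmic loss and bounds the first moment directly.

**Lemma 3.8.** *For any random vector $w\in\mathbb R^p$ jointly distributed with $v$,*

$$\mathbb E\|w-v\|\ge\exp\Big(-\frac{I(v;w)}{p-2}\Big).$$

*Proof.* Assume that the left side is finite. By Newton's shell theorem, $\mathbb E\|w_0-v\|^{2-p}=\min\{1,\|w_0\|^{2-p}\}\le1$ for every fixed $w_0$. For $\delta>0$, apply (3) to $\Psi=-(p-2)\log(\|w-v\|+\delta)$. With Jensen's inequality this gives

$$I(v;w)\ge\mathbb E\Psi\ge-(p-2)\log\big(\mathbb E\|w-v\|+\delta\big).$$

Let $\delta\to0$. ∎

**Theorem 3.9.** *There is an absolute constant $C$ such that, for every $p\ge3$, $\sigma>0$, regular modulus $\omega$ and budget $M\ge p$,*

$$e^{-C/p}\,\rho_\omega(M)\ \le\ \mathcal E_\omega(M)\ \le\ \rho_\omega(M).$$

*Algorithm 1 achieves the upper bound. If $M<p$, then $\mathcal E_\omega(M)=\infty$.*

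*Proof.* The upper bound follows from Theorem 3.4.

For the lower bound, let the objective be $f_v$, which lies in $\mathcal F_\omega$. Fix the points $x_1,\dots,x_N$, put $\mathbf f=(f_v(x_i))_{i\le N}$, and let $Y$ be the vector of observations. As $v$ varies, the vectors $(\phi(\|x_i\|)\langle v,x_i\rangle)_{i\le N}$ lie in a fixed $p$-dimensional subspace $W\subset\mathbb R^N$. Since $Nm^2=\mu^2\sigma^2p^2$ and $\mu\le1$, Lemma 3.7 gives

$$\frac{\mathbb E\|\mathbf f\|^2}{p\sigma^2}\le\mu^2+\frac Cp,\qquad\frac{\mathbb E\operatorname{dist}(\mathbf f,W)^2}{\sigma^2}\le C.$$

Apply (2) in a basis whose first $p$ vectors span $W$. Use concavity of the logarithm on those $p$ terms and $\log(1+u)\le u$ on the others. We obtain

$$I(v;Y)\le\frac p2\log\Big(1+\mu^2+\frac Cp\Big)+C\le\frac p2\log(1+\mu^2)+C.$$

The true gradient is $bv$, where $b=(1-1/p)\sqrt{1+\mu^2}\,\rho_\omega(N)$. Lemma 3.8 with $w=\hat g/b$, together with data processing, gives

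$$\mathbb E\|\hat g-bv\|\ge\Big(1-\frac1p\Big)(1+\mu^2)^{-1/(p-2)}e^{-C/(p-2)}\rho_\omega(N)\ge e^{-C/p}\rho_\omega(N).$$

Finally, $\rho_\omega(N)\ge\sqrt{M/(M+1)}\,\rho_\omega(M)\ge e^{-1/(2p)}\rho_\omega(M)$.

Now let $M<p$. Take $f(x)=f_0+\langle g,x\rangle$ with $(f_0,g)\sim\mathcal N(0,\tau^2I_{p+1})$. For each seed there are at most $p$ points, so some affine function with unit coefficient vector $(f_0',g')$ vanishes at all of them. Necessarily $g'\ne0$. The component $Z$ of $(f_0,g)$ along this vector is symmetric, and it is independent of the remaining components and the observations taken together. The conditional average error is thus at least $\|g'\|\,\mathbb E|Z|$, which tends to infinity with $\tau$. Fatou's lemma over the seed finishes the proof. ∎

**Corollary 3.10.** *Let $p\ge3$ and $\omega(r)=Lr^\gamma$ with $0<\gamma\le1$. For $\epsilon>0$ put*

$$M_0=\frac{(1+\gamma)^{1+1/\gamma}}{\gamma}\cdot\frac{\sigma^2L^{2/\gamma}p^2}{\epsilon^{2+2/\gamma}}.$$

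*Then*

$$\max\{p,\ e^{-C/(\gamma p)}M_0\}\ \le\ M^*(\epsilon)\ \le\ \max\{p,\ \lceil M_0\rceil\}.$$

*For $\gamma=1$, we have $M_0=4\sigma^2L^2p^2/\epsilon^4$.*

*Proof.* The optimal radius $h=c\sqrt p$ satisfies $\sigma^2p^2/M=\gamma L^2h^{2+2\gamma}$, and then $\rho_\omega(M)^2=(1+\gamma)L^2h^{2\gamma}$. Eliminating $h$ gives $\rho_\omega(M)=\epsilon\,(M_0/M)^{\gamma/(2+2\gamma)}$. Apply Theorem 3.9. ∎

**Remark 3.1.** The order $1/p$ in Theorem 3.9 cannot be improved. For $\omega(r)=Lr$, the last term of (5) is at most $\frac p{p+2}L^2c^2p$. Hence $\mathcal E_\omega(M)\le(\frac p{p+2})^{1/4}\rho_\omega(M)$.

**Remark 3.2.** Regularity matters only for the constant. For any modulus $\omega$, the function $\tilde\omega(r)=\int_0^1\omega(ru)\,du$ is a regular modulus with $\omega/2\le\tilde\omega\le\omega$. So Theorem 3.9 holds for all moduli if its lower bound is halved.

### 3.3 Sign Perturbations

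Sign vectors have the same length and covariance as the vectors of Algorithm 1. One might therefore expect a Hadamard design with random signs to perform as well. We show that for $\gamma<1$ no sign scheme does. In this subsection $\omega(r)=Lr^\gamma$ and

$$A=p^{(1+\gamma)/4}.$$

The scale $p^{1/4}$ used below is suggested by the known fact that nonconvex Lipschitz functions on the cube can have fluctuations of that order (see [19]).

**Lemma 3.11.** *Let $R\in\mathcal F_\omega$ with $\nabla R(0)=0$, and let $\Delta$ be uniform on $\{\pm1\}^p$. Then*

$$\operatorname{Var}R(c\Delta)\le200\,L^2c^{2+2\gamma}A^2.$$

*Proof.* By scaling, take $L=c=1$. Put $\delta=p^{1/4}$ and $\lambda=\delta^{\gamma-1}$, so that $\delta^{1+\gamma}=\lambda\sqrt p=A$. For $x\in\{\pm1\}^p$ define

$$J(x)=\min_{u\in\{\pm1\}^p}\big\{R(u)+\langle\nabla R(u),x-u\rangle+2\lambda\|x-u\|^2\big\}.$$

Let $u$ be a minimizer and $d=\|x-u\|$. Comparison with the candidate $x$, together with Taylor's formula, gives

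$$R(x)\ge J(x)\ge R(x)-d^{1+\gamma}+2\lambda d^2.$$

If $d>\delta$, then $d^{1+\gamma}\le\lambda d^2$, which contradicts this display. Thus $d\le\delta$ and $0\le R(x)-J(x)\le A$.

Let $x^j$ be $x$ with coordinate $j$ flipped. Using the same $u$ as a candidate for $x^j$ gives

$$J(x^j)-J(x)\le2|\xi_j|+8\lambda,\qquad\xi=\nabla R(u)+4\lambda(x-u).$$

Here $\|\xi\|\le p^{\gamma/2}+4\delta^\gamma\le5A$. Therefore $\sum_j(J(x^j)-J(x))_+^2\le(18A)^2$. The Poincaré inequality on the cube gives

$$\operatorname{Var}J(\Delta)\le\frac12\,\mathbb E\sum_j\big(J(\Delta^j)-J(\Delta)\big)_+^2\le162A^2.$$

The standard deviation of $R(\Delta)$ is thus at most $(\sqrt{162}+1)A<14A$. ∎

The next lemma constructs a function with a large gradient that is hard to detect from sign perturbations of any size.

**Lemma 3.12.** *There is $K>0$, depending only on $\gamma$, such that for every $p$ some $F\in C^1(\mathbb R^p)$ satisfies*

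$$\|\nabla F(x)-\nabla F(x')\|\le K\|x-x'\|^\gamma,\qquad\nabla F(0)=\frac{A}{\sqrt p}\mathbf 1,\qquad\sup_{c\ge0}\mathbb EF(c\Delta)^2\le C_\gamma A^2.$$

*Here $\mathbf 1$ is the all-ones vector and $\Delta$ is uniform on $\{\pm1\}^p$.*

The construction is given in the Appendix.

**Theorem 3.13.** *Let $p\ge3$, $0<\gamma\le1$ and $\epsilon>0$. Up to factors depending only on $\gamma$,*

$$M^*_\pm(\epsilon)\asymp\max\Big\{p,\ \frac{\sigma^2L^{2/\gamma}\,p^{\frac32+\frac1{2\gamma}}}{\epsilon^{2+2/\gamma}}\Big\}.$$

*Proof.* Note that $pA^{2/\gamma}=p^{3/2+1/(2\gamma)}$.

For the upper bound, let $M\ge2p$ and let $n$ be the largest power of two not exceeding $M+1$. Then $n>M/2\ge p$. Take $p$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$, and multiply each column by an independent random sign. The rows are balanced, and each row is uniform on $\{\pm1\}^p$. Lemmas 3.2 and 3.11 give

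$$\mathbb E\|\hat g-g\|^2\le\frac{2\sigma^2p}{c^2M}+200L^2c^{2\gamma}A^2.$$

Choose $c$ so that the second term equals $\epsilon^2/2$. The first term is at most $\epsilon^2/2$ once $M\ge4\sigma^2p\,\epsilon^{-2}(20LA/\epsilon)^{2/\gamma}$.

For the lower bound, Theorem 3.9 shows that $M\ge p$ is necessary. Let $\eta$ be uniform on $\{\pm1\}^p$ and put $D_\eta=\operatorname{diag}(\eta)$. With $F$ and $K$ from Lemma 3.12, define

$$c_0=\Big(\frac{4K\epsilon}{LA}\Big)^{1/\gamma},\qquad f_\eta(x)=\frac LK\,c_0^{1+\gamma}F(D_\eta x/c_0).$$

Then $f_\eta\in\mathcal F_\omega$ and $g=4\epsilon\,\eta/\sqrt p$. For a fixed sign vector $\Delta$, the vector $D_\eta\Delta$ is uniform on the cube. Hence $\mathbb Ef_\eta(x)^2\le C_\gamma\epsilon^2c_0^2$ at every point available to a sign scheme. By (2),

$$I(\eta;Y)\le C_\gamma N\epsilon^2c_0^2/\sigma^2.\tag{8}$$

Suppose that the right side of (8) is at most $p/100$. Let $u=\hat g/\|\hat g\|$, or a fixed unit vector if $\hat g=0$. For every fixed unit vector $u_0$ and $\kappa>0$, we have $\mathbb E\exp(\kappa|\langle u_0,\eta\rangle|)\le2e^{\kappa^2/2}$. Applying (3) and optimizing over $\kappa$ yields

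$$\mathbb E|\langle u,\eta\rangle|\le\sqrt{2\,(p/100+\log2)}<0.7\sqrt p.$$

The error is at least the distance from $g$ to the line $\mathbb Ru$, which is at least $\|g\|-|\langle u,g\rangle|$. So $\mathbb E\|\hat g-g\|\ge4\epsilon(1-0.7)>\epsilon$.

A successful scheme must therefore make the right side of (8) exceed $p/100$. Substituting $c_0$ and using $M\ge N/2$ gives the claim. ∎

**Remark 3.3.** Theorem 3.13 does not conflict with [23]. That result compares perturbation distributions within one algorithm, in fixed dimension and for smoother objectives.

## 4 Examples

Both examples are computed in closed form.

### 4.1 Toy Example: An Affine Function

Let $f$ be affine and $M=p\ge7$. Condition (1) holds with $\epsilon=\sigma/c$.

The PSP design of [3] flips one coordinate at a time in a sign vector $\Delta_0$. Its design matrix is $D(\mathbf 1\mathbf 1^T-2I)$, where $D=\operatorname{diag}(\Delta_0)$. If $z_0$ is the noise variable of the shared baseline evaluation, its error is

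$$\frac\sigma c\,D(\mathbf 1\mathbf 1^T-2I)^{-1}(z-z_0\mathbf 1).$$

The inverse acts as $-1/2$ on $\mathbf 1^\perp$. So the norm of the error is at least $\sigma/(2c)$ times a chi variable with $p-1$ degrees of freedom. Such a variable has variance at most one, and hence

$$\mathbb E\|\hat g_{\rm PSP}-g\|\ge\frac{\sigma}{2c}\sqrt{p-2}>\epsilon.$$

The discrepancy arises in the Chebyshev step of [3], which divides by $M$ a covariance that already accounts for all the evaluations.

Algorithm 1 uses the same number of evaluations and the same perturbation length. Its mean squared error is exactly $\sigma^2p/(c^2(p+1))$, which is less than $\epsilon^2$.

### 4.2 Application: Smooth Strongly Convex Objectives

Let $0\le\alpha<\beta$. A function $f$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient exactly when $f(x)-\frac{\alpha+\beta}4\|x\|^2$ has a gradient with Lipschitz constant $L=(\beta-\alpha)/2$. This known quadratic can be added to or subtracted from the observations, so the two estimation problems are equivalent. By Corollary 3.10, the optimal budget for this class is

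$$\big(1+O(1/p)\big)\max\Big\{p,\ \frac{(\beta-\alpha)^2\sigma^2p^2}{\epsilon^4}\Big\}.$$

The quadratic is constant on the sampling sphere, so Algorithm 1 needs no modification. It attains this budget with $c=\epsilon/(L\sqrt{2p})$.

## 5 Conclusions

We determined the minimax error of one parallel round of noisy gradient estimation, up to a factor $1+O(1/p)$, for every regular modulus and every budget at which the error is finite. Least squares on a single randomly rotated sphere design attains it. To leading order, nothing is gained by using several radii or a nonlinear estimator. Restricting the perturbations to sign vectors multiplies the noise-dominated count by a factor of order $p^{(1-\gamma)/(2\gamma)}$.

Our lower bounds concern points chosen before any value is seen. We have not determined the sharp constant for sequential schemes, for sign schemes, or for objectives with higher-order smoothness.

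## Appendix

### Proof of Lemma 3.12

We use the dimension-free Whitney–Glaeser theorem of Azagra and Mudarra [4] in the following form. Let $X\subset\mathbb R^p$, and suppose that $q:X\to\mathbb R$ and $G:X\to\mathbb R^p$ satisfy

$$|q(x)-q(x')-\langle G(x'),x-x'\rangle|\le B\|x-x'\|^{1+\gamma},\qquad\|G(x)-G(x')\|\le B\|x-x'\|^\gamma\tag{9}$$

for all $x,x'\in X$. Then some $Q\in C^1(\mathbb R^p)$ has $Q=q$ and $\nabla Q=G$ on $X$, and $\nabla Q$ is $\gamma$-Hölder with constant at most $C_\gamma B$. The constant does not depend on $p$ or $X$.

**The data.** For a sign vector $\Delta$, write $t=t(\Delta)=\langle\mathbf 1,\Delta\rangle/\sqrt p$. Define

$$q(x)=\frac A{\sqrt p}\langle\mathbf 1,x\rangle,\qquad X=\{0\}\cup\{c\Delta:\ c\ge1,\ |t(\Delta)|\le c^\gamma\},$$

$$G(0)=0,\qquad G(c\Delta)=\frac{At}{p}\,\Delta.$$

Thus $q(c\Delta)=Act$. Since $A\le\sqrt p$, we have $\|G(c\Delta)\|\le|t|\le c^\gamma$ on $X\setminus\{0\}$.

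**Verification of (9) with $B=4$.** Let $d=\|x-x'\|$. There are three cases.

1. If both points are nonzero and lie on the same ray, both left sides of (9) vanish.

2. If the points are $0$ and $c\Delta$, then $d=c\sqrt p$. Hence $|q(c\Delta)|\le d^{1+\gamma}$ and $\|G(c\Delta)\|\le d^\gamma$, which gives (9) in either order.

3. Let $x=c\Delta$ and $x'=c'\Delta'$, where the sign vectors differ in $k\ge1$ places. Put $\bar c=\max\{c,c'\}\ge1$ and $t'=t(\Delta')$. From $d^2=(p-k)(c-c')^2+k(c+c')^2$ we get $d\ge\sqrt p\,|c-c'|$ and $d\ge\bar c\sqrt k$. In particular, both $\|G(x)\|$ and $\|G(x')\|$ are at most $\bar c^{\,\gamma}\le d^\gamma$. Next,
$$|t-t'|\le2\min\{k/\sqrt p,\ \bar c^{\,\gamma}\}\le2\bar c^{\,\gamma}\min\{k/\sqrt p,\ 1\}\le\frac{2\bar c^{\,\gamma}k^{(1+\gamma)/2}}A.$$
Consequently,
$$|q(x)-q(x')|\le A|c-c'||t|+Ac'|t-t'|\le d\,\bar c^{\,\gamma}+2(\bar c\sqrt k)^{1+\gamma}\le3d^{1+\gamma},$$
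and (9) follows.

**The function.** Let $Q$ be the resulting extension, and let $K$ be the bound on the Hölder constant of $\nabla Q$, which depends only on $\gamma$. The set $X$ is symmetric, $q$ is odd and $G$ is even. Replacing $Q(x)$ by $(Q(x)-Q(-x))/2$, we may assume that $Q$ is odd.

Put $F=q-Q$. Its gradient is $\gamma$-Hölder with constant $K$. Moreover $\nabla F(0)=A\mathbf 1/\sqrt p$, and $F$ vanishes on $X$.

**The second moment for $c\le1$.** We have $\mathbb Et^2=1$ and $\nabla Q(0)=0$, and oddness gives $\mathbb EQ(c\Delta)=0$. By Lemma 3.11,

$$\mathbb EF(c\Delta)^2\le2A^2+2\operatorname{Var}Q(c\Delta)\le(2+400K^2)A^2.$$

**The second moment for $c>1$.** Here $F(c\Delta)=0$ unless $|t|>c^\gamma$. In that case, flip $\lfloor|t|\sqrt p/2\rfloor$ of the majority signs of $\Delta$. The resulting vector $\Delta'$ has $|t(\Delta')|\le1$. So $x'=c\Delta'$ lies in $X$, with $|Q(x')|\le Ac$ and $\|\nabla Q(x')\|\le1$.

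The distance from $c\Delta$ to $x'$ is at most $d_0=c\sqrt{2|t|}\,p^{1/4}$. We have $d_0\ge1$ and $d_0^{1+\gamma}\le2Ac^{1+\gamma}|t|$. Taylor's formula at $x'$ gives

$$|F(c\Delta)|\le Ac|t|+Ac+(1+K)d_0^{1+\gamma}\le(4+2K)Ac^{1+\gamma}|t|\le(4+2K)A\,|t|^{2+1/\gamma},$$

where the last step uses $c<|t|^{1/\gamma}$. By Khintchine's inequality, $\mathbb E|t|^{4+2/\gamma}\le C_\gamma$. Hence $\mathbb EF(c\Delta)^2\le C_\gamma A^2$, uniformly in $c$. ∎
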